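# Anchor: Nearly Instance-Optimal Private Minimization of Lipschitz Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Private training algorithms are usually compared by the amount of noise they add. We determine how much excess loss privacy forces on each individual convex problem. For Lipschitz convex losses on a bounded domain, the answer is a fixed point of the Gaussian width of the sublevel sets of the objective, up to logarithmic factors in the privacy parameter. One algorithm, Anchor, attains this value on every dataset, without smoothness and without knowing the sublevel sets. For $\epsilon\le1$ and $\delta\le\epsilon/(4\sqrt d)$, every $(\epsilon,\delta)$-private algorithm has a matching error after at most $\sqrt d/\epsilon$ records are added. We also show that noisy SGD cannot attain this value. On some losses, every method that sees only clipped gradient sums with Gaussian noise has error $\tilde\Omega(\sqrt d)$ times that of Anchor, whatever adaptive transform, momentum scheme or number of steps it uses.

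## 1 Introduction

Models trained on personal data can reveal that data, and differential privacy [1] is the standard protection. The most common private training method is noisy SGD [2, 3], which clips gradients and adds Gaussian noise. For $n$ Lipschitz convex losses on the unit ball of $\mathbb R^d$, its excess loss is $\tilde O(\sqrt d/(n\epsilon))$. This is optimal in the worst case, but it says little about a particular problem.

Pichapati et al. [4] asked for a principled way to choose the best modification of the gradients. Their algorithm AdaCliP uses the coordinate-wise transform that minimizes the norm of the noise. They also observed that momentum lowers the noise per step without improving accuracy. They asked for a better theory of this, and whether richer transforms would help.

We study the question behind both: on a given loss, how accurate can a private algorithm be, and can transforms and momentum reach that accuracy? Assume that the losses are convex and 1-Lipschitz on a compact convex domain, and that $\epsilon\le1$. For an objective $f$, let $K_t$ be the set of points with excess loss at most $t$, let $w$ denote Gaussian width, and put
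$$\Delta_f(s)=\max\{t\ge0:\ s\,w(K_t)\ge t\}.$$
We prove three results.

- **Upper bound (Theorem 1).** Anchor has excess loss at most $\Delta_f(\tilde O(1/(n\epsilon)))$ on every dataset, plus a term that can be made smaller than any inverse polynomial.
- **Lower bound (Theorem 2).** Let $\delta\le\epsilon/(4\sqrt d)$. For every dataset, the worst error of any $(\epsilon,\delta)$-private algorithm over additions of at most $\sqrt d/\epsilon$ losses is at least $\Delta_f(\tilde\Omega(1/(n\epsilon)))$.
- **Transforms and momentum do not suffice (Theorem 3).** There are datasets of size $\sqrt d\,\mathrm{polylog}(d)$ on which Anchor has error $\mathrm{polylog}(d)/\sqrt d$. On a random one of them, every noisy gradient method in the sense of Section 2.3 has error at least $1/\mathrm{polylog}(d)$.

To our knowledge, Theorems 1 and 2 give the first instance-wise characterization of private Lipschitz convex optimization in high dimension that loses only logarithmic factors.

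Section 2 reviews privacy and earlier methods, and Section 3 gives a motivating example. Section 4 contains the upper and lower bounds. Section 5 discusses the algorithm, and Section 6 compares it with noisy SGD.

**Notation.** Norms are Euclidean, and $B(c,\rho)$ is a closed ball. Products and quotients of vectors are element-wise. $Z,Z_1,Z_2,\dots$ are independent standard Gaussian vectors. The Gaussian width of a compact set $K$ is $w(K)=\mathbb E\max_{x\in K}\langle Z,x\rangle$. Restricting the maximum to two points gives
$$\operatorname{diam}K\le\sqrt{2\pi}\,w(K).\tag{1}$$

## 2 Differential privacy for convex optimization

### 2.1 Differential privacy

Let $\Theta\subset\mathbb R^d$ be compact and convex, with diameter $R>0$. A dataset $D$ is a finite multiset of convex 1-Lipschitz functions on $\Theta$. Its objective is
$$f=f_0+\frac1n\sum_{\ell\in D}\ell .$$
The nominal size $n$ and the convex Lipschitz function $f_0$ are public. An algorithm $\mathcal M$ with outputs in $\Theta$ has error
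$$\operatorname{err}(\mathcal M,D)=\mathbb E f(\mathcal M(D))-\min_\Theta f.$$

This setting includes the transforms of [4]. If all gradients satisfy $\|(g-a)/b\|\le1$, move $\langle a,\theta\rangle$ into $f_0$ and use $b\theta$ as the parameter. A fixed matrix transform is handled in the same way.

Two datasets are adjacent if one is the other with one loss added. An algorithm is $(\epsilon,\delta)$-private if
$$\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$$
for all adjacent $D,D'$ and all events $S$. We use the following known fact.

**Lemma 1** ([5]). *Suppose that $J$ adaptively chosen statistics are released with Gaussian noise, and that the $j$th has $\ell_2$ sensitivity $S_j$ and noise $\mathcal N(0,\sigma_j^2I)$. If $\sum_jS_j^2/\sigma_j^2\le\mu^2$, the release is $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-private.*

### 2.2 Previous methods and guarantees

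Output and objective perturbation were developed in [6], and the worst-case rate was determined in [2]. Two later results are closest to ours. Talwar, Thakurta and Zhang [7] obtained bounds in terms of the Gaussian width of the *known domain*, using mirror descent or, for smooth losses, objective perturbation. Asi, Levy and Duchi [8] adapt to the *unknown growth* of the objective. Their bounds measure sublevel sets by radius and keep the factor $\sqrt d$. Our bound uses the width of the unknown sublevel sets.

Instance-optimal private algorithms are known for one-dimensional problems [9], and for mean estimation with a ratio of order $\sqrt d$ [10]. Without privacy, the local minimax complexity of convex optimization was studied in [11]. Fixed points of localized widths are classical in statistics [12].

Matrix versions of AdaCliP appear in [13, 14]. For mean estimation, anisotropic noise is nearly optimal when the covariance of the data is known [15]. Not knowing it can cost a power of $d$ [16]. In contrast, we show that not knowing the geometry of the objective costs only logarithms.

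### 2.3 Noisy gradient methods

A *noisy gradient method* runs for any fixed finite number of steps. At step $t$ it uses its past observations and its own randomness to choose:

- a point $x_t\in\Theta$;
- a measurable map $\phi_t$ from $\mathbb R^d$ to a Euclidean unit ball of any finite dimension;
- a sampling rate $q_t\in[1/n,1]$ and a noise scale $\sigma_t>0$.

Each loss enters a batch $S_t$ independently with probability $q_t$. The method then observes
$$\sum_{\ell\in S_t}\phi_t(\nabla\ell(x_t))+\sigma_tZ_t,$$
where each loss comes with a fixed choice of subgradient. The output is any function of the observations and the randomness.

The step costs $\beta_t=q_t^2/\sigma_t^2$, and we require $\sum_t\beta_t\le1$. This is a generous budget, since the calibration of [3] gives $\sum_t\beta_t=O(\epsilon^2/\log(1/\delta))$. The class contains noisy SGD, AdaCliP, and their matrix and nonlinear variants. It allows momentum, Adam, iterate averaging and any other post-processing.

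## 3 Motivation for Anchor

Let $\Theta$ be the unit ball and $u$ an unknown unit vector. Consider the valley
$$f(\theta)=\tfrac12\|\theta-\langle u,\theta\rangle u\|+h(\langle u,\theta\rangle),$$
where $h$ is convex with a small slope. The gradients point in every direction orthogonal to $u$. Hence every ellipsoid that contains them is large in $d-1$ directions, and rescaling does not remove the dimension from the noise.

Yet $K_t$ lies within distance $2t$ of a line, so $w(K_t)\le1+2t\sqrt d$. Therefore $\Delta_f(s)\le2s$ for $s\le1/(4\sqrt d)$. The reason is that noise across the valley can be undone by minimizing $f$ again near the noisy point. Only noise along the valley persists.

The corrected point must itself be perturbed before release, but less noise is needed once the search is confined to a smaller region. Anchor repeats this process. We show that the errors of all rounds together act as a single Gaussian linear term added to $f$.

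## 4 Theoretical analysis

Fix a minimizer $\theta^*$, and write $e=f-f(\theta^*)$ and $K_t=\{\theta\in\Theta:e(\theta)\le t\}$. The function $t\mapsto w(K_t)$ is nonnegative, nondecreasing and bounded. It is concave because $f$ is convex and $w$ is linear under Minkowski sums. It is continuous at $0$ by compactness. Hence $\Delta_f$ is well defined and nondecreasing, and
$$s\,w(K_t)\le t\quad\text{for }t\ge\Delta_f(s),\qquad\text{with equality at }t=\Delta_f(s).\tag{2}$$

### 4.1 General framework

Fix $c_0\in\Theta$, positive weights $\lambda_0,\dots,\lambda_J$ and a noise scale $\sigma$. For $j=1,\dots,J$ define
$$\theta_j=\arg\min_{\theta\in\Theta}\Big\{f(\theta)+\sum_{i=0}^{j-1}\frac{\lambda_i}2\|\theta-c_i\|^2\Big\},\qquad c_j=\theta_j+\frac{\sigma}{\lambda_j}Z_j.\tag{3}$$
Only the *anchors* $c_j$ are released.

This is the recursive regularization of Allen-Zhu [17] combined with output perturbation [6]. Related private schemes were used for worst-case rates in [18] and for stationary points in [19]. Our contribution is the analysis. It starts from a comparison of the follow-the-leader type [20].

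**Lemma 2.** *For every $j\le J$ and every realization of the noise,*
$$e(\theta_j)\le\frac{\lambda_0R^2}2+\sigma\sum_{i=1}^{j-1}\langle Z_i,\theta_j-\theta_i\rangle.$$

*Proof.* For $i\ge1$, the function $\frac{\lambda_i}2\|\theta-c_i\|^2$ differs by a constant from
$$Q_i(\theta)=\frac{\lambda_i}2\|\theta-\theta_i\|^2-\sigma\langle Z_i,\theta-\theta_i\rangle.$$
So $\theta_j$ minimizes $H_j=e+\frac{\lambda_0}2\|\cdot-c_0\|^2+\sum_{i=1}^{j-1}Q_i$. Since $Q_j(\theta_j)=0$,
$$H_{j+1}(\theta_{j+1})\le H_{j+1}(\theta_j)=H_j(\theta_j).$$
Thus $H_j(\theta_j)\le H_1(\theta^*)\le\lambda_0R^2/2$. Dropping the quadratic terms of $H_j$ proves the claim. ∎

The norms $\|Z_i\|$, which are the source of $\sqrt d$ in the usual analysis, do not appear in this bound.

Anchor runs (3) with
$$\lambda_j=\frac{2^{\,j-J/2}}R,\qquad\sigma=\frac{4\sqrt{J\log(1/\delta)}}{n\epsilon},\tag{4}$$
and outputs the projection $\hat\theta$ of $c_J$ onto $\Theta$.

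**Theorem 1.** *Let $0<\epsilon\le1$, $0<\delta\le1/4$ and $J\ge1$. Anchor is $(\epsilon,\delta)$-private. For every dataset $D$ of convex 1-Lipschitz losses, if $f$ is $L$-Lipschitz with $L\ge1$, then*
$$\operatorname{err}(\mathrm{Anchor},D)\le\Delta_f\!\left(\frac{80J^{3/2}\sqrt{\log(1/\delta)}}{n\epsilon}\right)+2^{-J/2}LR\,(3+\sigma\sqrt d).$$

*Proof.* **Privacy.** Fix the earlier anchors, and let $\theta_j,\theta_j'$ be the minimizers for adjacent datasets. The two regularized objectives are $\lambda_{j-1}$-strongly convex and differ by a $1/n$-Lipschitz function. Adding their strong convexity inequalities gives
$$\lambda_{j-1}\|\theta_j-\theta_j'\|^2\le\|\theta_j-\theta'_j\|/n.$$
The ratio of sensitivity to noise is therefore at most $2/(n\sigma)$ in each round. Lemma 1 applies with $\mu=\epsilon/(2\sqrt{\log(1/\delta)})$, and gives a privacy parameter at most $\epsilon/8+\epsilon/\sqrt2<\epsilon$.

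**Accuracy.** Put
$$t=\max\{\Delta_f(20J\sigma),\ \lambda_0R^2\},\qquad \rho=\operatorname{diam}K_t.$$
Define
$$U_j=\max_{x\in K_t}\Big\langle\sum_{i=1}^{j-1}Z_i,\ x-\theta^*\Big\rangle,\qquad M_j=\sum_{i=1}^{j-1}\langle Z_i,\theta^*-\theta_i\rangle\,\mathbf 1\{\theta_i\in K_t\}.$$

The variable $U_j$ is $\sqrt{j-1}$ times a $\rho$-Lipschitz function of a standard Gaussian vector, and that function has mean $w(K_t)$. Gaussian concentration gives
$$\Pr\big[U_j>\sqrt J\,w(K_t)+\sqrt2J\rho\big]\le e^{-J}.$$
The point $\theta_i$ is determined by $Z_1,\dots,Z_{i-1}$. So $M_j$ is a martingale whose increments are conditionally Gaussian with variance at most $\rho^2$, and
$$\Pr[M_j>\sqrt2J\rho]\le e^{-J}.$$
With probability at least $1-2Je^{-J}$, none of these events occurs. We show by induction that in this case every $\theta_j$ lies in $K_t$.

Suppose that the earlier iterates lie in $K_t$, and that $e(\theta_j)=\kappa t$ with $\kappa>1$. By convexity, $\theta^*+(\theta_j-\theta^*)/\kappa\in K_t$. Lemma 2, (1) and (2) give
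$$\kappa t\le\frac t2+\sigma(\kappa U_j+M_j)\le\frac t2+\kappa\sigma J(1+4\sqrt\pi)\,w(K_t)\le\frac t2+\frac{\kappa t}2.$$
This contradicts $\kappa>1$, and the induction is complete.

Since $e\le LR$ on $\Theta$, we obtain $\mathbb Ee(\theta_J)\le t+2Je^{-J}LR$. Projection is nonexpansive, so
$$\mathbb Ee(\hat\theta)\le\mathbb Ee(\theta_J)+L\sigma\sqrt d/\lambda_J.$$
The theorem follows from (4) and $Je^{-J}\le2^{-J/2}$. ∎

### 4.2 Optimality

For a dataset $D$, let $\mathcal N(D,m)$ be the set of datasets obtained by adding at most $m$ convex 1-Lipschitz losses. The next theorem is proved in Appendix A.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Let $0<\epsilon\le1$ and $\delta\le\epsilon/(4\sqrt d)$. For every dataset $D$ with objective $f$, and every $(\epsilon,\delta)$-private algorithm $\mathcal M$,*
$$\sup_{D'\in\mathcal N(D,\sqrt d/\epsilon)}\operatorname{err}(\mathcal M,D')\ \ge\ \Delta_f\!\left(\frac{c}{n\epsilon\log^{7/2}(2d)}\right).$$
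*This remains true if the supremum is restricted to datasets whose objective $f'$ satisfies $\Delta_{f'}(s)\le\Delta_f(4s)$ for all $s\ge1/(n\epsilon)$.*

The algorithm $\mathcal M$ may be designed with full knowledge of $D$, and may use unlimited computation.

The last sentence shows that the bound does not come from harder problems that happen to be nearby. On the restricted neighborhood, Theorem 1 gives a uniform upper bound. The minimax error there is thus $\Delta_f(\tilde\Theta(1/(n\epsilon)))$, up to the additive term in Theorem 1. The logarithms appear inside $\Delta_f$, so optimality is up to logarithmic factors in $\epsilon$.

The radius cannot be substantially reduced. If $f=\frac12\|\theta-\theta^*\|^2$ with $\theta^*$ well inside $\Theta$, then $\Delta_f(s)$ is of order $s^2d$ for small $s$. The constant output $\theta^*$ has error at most $m^2/(2n^2)$ on $\mathcal N(D,m)$.

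### 4.3 Comparison on regression and other losses

Each bound below follows from the equation $t=s\,w(K_t)$. In Theorem 1, $s=\tilde O(1/(n\epsilon))$.

- **Quadratic growth.** Suppose that $e(\theta)\ge\frac12(\theta-\theta^*)^\top H(\theta-\theta^*)$ in the original coordinates, with $H\succ0$, and that the scales $b$ are used. Then
$$\Delta_f(s)\le2s^2\sum_ib_i^2(H^{-1})_{ii}.$$
For the regression problem of [4] we have $H=I$, and this is the objective that AdaCliP minimizes. In general, with $b_i=1$, the rate depends on $\operatorname{tr}H^{-1}$ in place of $d/\lambda_{\min}(H)$. The losses may be nonsmooth, and Anchor does not know $H$.

- **Growth of order $\kappa>1$.** Suppose that $e(\theta)\ge\lambda\|\theta-\theta^*\|^\kappa$. Let $w_*$ be the width of the intersection of the unit ball with the tangent cone of $\Theta$ at $\theta^*$. Then
$$\Delta_f(s)\le\lambda^{-1/(\kappa-1)}(sw_*)^{\kappa/(\kappa-1)}.$$
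This is the privacy term of [8] with $\sqrt d$ replaced by $w_*$. For a $k$-sparse minimizer on the boundary of an $\ell_1$ ball, $w_*^2=O(k\log(2d/k))$ [21].

- **No assumption on growth.** We always have $\Delta_f(s)\le s\,w(\Theta)$. This bound of the type in [7] holds for every domain, with no mirror map and no smoothness.

## 5 Anchor

> **Algorithm 1: Anchor**
>
> **Inputs:** objective $f$, domain $\Theta$, privacy parameters $(\epsilon,\delta)$, number of rounds $J$.
> 1. Choose a public point $c_0\in\Theta$, and set $\lambda_j$ and $\sigma$ by (4).
> 2. For $j=1,\dots,J$:
>    - compute the minimizer $\theta_j$ of $f+\sum_{i<j}\frac{\lambda_i}2\|\cdot-c_i\|^2$ over $\Theta$;
>    - release $c_j=\theta_j+\sigma Z_j/\lambda_j$.
>
> **Output:** the projection of $c_J$ onto $\Theta$.

**Inexact minimization.** Suppose that each subproblem is solved deterministically to accuracy $\xi\le1/(8n^2\lambda_J)$ in value. The computed point is then within $1/(2n\lambda_{j-1})$ of the minimizer, so doubling $\sigma$ preserves privacy. The bound in Lemma 2 increases by at most $J\xi$. Anchor therefore needs only $J$ calls to a nonprivate convex solver.

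**Population loss.** Suppose that the $n$ losses are i.i.d. Let $F=\mathbb Ef$ have minimizer $\theta^\circ$ and sublevel sets $K^F_u$. Condition on a dataset for which
$$f(\theta)-f(\theta^\circ)\ge F(\theta)-F(\theta^\circ)-u/2\qquad\text{for all }\theta\in K_u^F.$$
This is the usual event in the localized analysis of nonprivate empirical risk minimization.

By convexity along rays from $\theta^\circ$, we have $K_{u/4}\subseteq K^F_u$. If $u\ge\max\{\Delta_F(80J\sigma),4\lambda_0R^2\}$, the proof of Theorem 1 applies with $t=u/4$. It gives $\theta_J\in K_u^F$ with probability at least $1-2Je^{-J}$. The output is within $\sigma\|Z_J\|/\lambda_J$ of this point.

## 6 Comparison with noisy SGD

Anchor keeps its inner computations hidden and releases only $J$ vectors. One might hope to obtain the same accuracy by choosing a good transform and filtering the noisy gradients. The next theorem, proved in Appendix B, rules this out.

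**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let $\Theta$ be the unit ball and $f_0=0$. Let $k$ be odd with $C\log(2d)\le k\le(d/8)^{1/9}$, and let $n\le c\sqrt{kd}$. There is a random convex 1-Lipschitz loss $\ell$, with a specified choice of subgradient, such that the dataset $D$ of $n$ copies of $\ell$ satisfies:*

1. *Every noisy gradient method of Section 2.3 has error at least $ck^{-3}$ on average over $\ell$.*
2. *For every realization of $\ell$, the objective $f'$ of every dataset in $\mathcal N(D,n/4)$ satisfies $\Delta_{f'}(s)\le2k^{9/2}s$ for all $s\le1/(8\sqrt d)$.*

Take $\epsilon=1$, $\delta=d^{-2}$, and $J$ a large multiple of $\log d$. The argument of $\Delta_f$ in Theorem 1 is then $O(\log^2d/n)$. Two choices of $k$ are of interest.

- **Gap in error.** Let $k\approx\log^5d$ and $n=\lfloor c\sqrt{kd}\rfloor$. Anchor has error $\mathrm{polylog}(d)/\sqrt d$ on the whole neighborhood. Every noisy gradient method has error at least $1/\mathrm{polylog}(d)$. On these losses, no transform or momentum scheme improves on plain noisy SGD by more than logarithmic factors.
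- **Gap in sample size.** Let $k\approx d^{1/15}$. Anchor reaches error below $ck^{-3}$ with $\tilde O(\sqrt d)$ records. Noisy gradient methods need $\Omega(d^{1/2+1/30})$ records. We have not optimized this exponent.

## 7 Conclusion

For Lipschitz convex losses, the Gaussian width of the sublevel sets determines the local minimax cost of privacy, up to logarithmic factors in $\epsilon$. A single algorithm attains this cost on all datasets, and no noisy gradient method does.

Theorems 1 and 2 take the gradient bound, and hence the transform, as given. Choosing the transform privately to minimize $\Delta_f$ remains open. So does the exact gap in sample size between noisy gradient methods and general private algorithms.

## Appendix A. Analysis of the lower bound

We first extend the fingerprinting argument [22], in its score form [23], to Lipschitz test functions. We then apply it at a scale where the local width drops. The choice of scale follows the idea of growth functionals in [24].

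Let $\mu\sim\mathcal N(0,I_d)$ and $0<\eta<1$. For $j=1,\dots,m$ put
$$y_j=\sqrt{1-\eta}\,\mu+\sqrt\eta\,Z_j.\tag{5}$$

**Lemma 3.** *Let $Y$ be computed from $y_1,\dots,y_m$ by an algorithm that is $(\epsilon,\delta)$-private under deletion of a point, where $\epsilon\le1$ and $\delta\le\epsilon/\sqrt d$. Suppose that $\psi(\cdot,y)$ is $\rho$-Lipschitz and $\psi(0,y)=0$ for every $y$. Then*
$$\mathbb E\psi(\mu,Y)\le\sup_y\mathbb E\psi(Z,y)+\frac{4m\epsilon\rho}{\sqrt\eta}.$$

*Proof.* By uniform approximation, we may assume that $\psi(\cdot,y)$ is smooth with uniformly bounded second derivatives. Let $P_\tau$ be the Ornstein–Uhlenbeck semigroup in the first argument, and set
$$v=\int_0^\infty e^{-\tau}P_\tau\nabla\psi\,d\tau.$$
Then $\|v\|\le\rho$, and $v$ solves Stein's equation
$$\psi(\mu,y)-\mathbb E\psi(Z,y)=\langle\mu,v(\mu,y)\rangle-\operatorname{div}_\mu v(\mu,y).$$

The gradient in $\mu$ of the joint log-density of $(\mu,y_1,\dots,y_m)$ is $-\mu+\sqrt{(1-\eta)/\eta}\,\sum_jZ_j$. Given the $y_j$, the output $Y$ is independent of $\mu$. Integration by parts in $\mu$ therefore gives
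$$\mathbb E\big[\langle\mu,v(\mu,Y)\rangle-\operatorname{div}_\mu v(\mu,Y)\big]=\sqrt{\frac{1-\eta}\eta}\,\sum_j\mathbb E\langle v(\mu,Y),Z_j\rangle.$$

Fix $j$, and let $Y'$ be the output with $y_j$ deleted. Write $T=\langle v(\mu,Y),Z_j\rangle$ and $T'=\langle v(\mu,Y'),Z_j\rangle$. Since $Z_j$ is independent of $(\mu,Y')$, we have $\mathbb ET'=0$ and $\mathbb E|T'|\le\rho$.

Given $\mu$ and the data, both variables are bounded by $\rho\|Z_j\|$. Apply privacy to the tails of their positive and negative parts, and integrate. This yields
$$\mathbb ET\le\mathbb ET'+(e^\epsilon-1)\mathbb E|T'|+2\delta\rho\sqrt d\le4\epsilon\rho.$$
Summing over $j$ proves the lemma. ∎

**Proof of Theorem 2.** Let
$$s_0=\frac{c}{n\epsilon\log^{7/2}(2d)},\qquad t=\Delta_f(s_0),\qquad K=K_t,\qquad w=w(K),$$
where $c\le1$ is chosen below. We may assume $t>0$. By (2), $t=s_0w$. Let $\mathcal E$ be the supremum of the error of $\mathcal M$ over the datasets constructed in this proof.

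**Step 1: choosing a scale.** Define
$$W(\rho)=\sup_{z\in K}w(K\cap B(z,\rho)),\qquad \rho_j=2^{-j}\operatorname{diam}K.$$
Then $W(\rho_0)=w$ and $W(\rho)\le\rho\sqrt d$. Let $N$ be the first index with $\rho_N\sqrt d\le w/2$. We have $N\ge1$, and $N=O(\log(2d))$ by (1).

Put $\eta=1/(10N)$. The function $W$ drops by at least $w/2$ over these $N$ scales. So for some $\rho=\rho_j$ with $j<N$,
$$W(\rho)-W(\rho/2)\ge5\eta w.$$
Choose a set $T=K\cap B(z,\rho)$ with
$$w(T)\ge W(\rho/2)+4\eta w,\tag{6}$$
and translate so that $z=0$. Let
$$m=\Big\lfloor\frac{\eta^{3/2}w}{4\epsilon\rho}\Big\rfloor.$$
Since $\rho\sqrt d>w/2$, we have $m\le\sqrt d/\epsilon$.

**Step 2: the case $m=0$.** Here $\operatorname{diam}K\ge\rho>\eta^{3/2}w/(4\epsilon)$. Take two points of $K$ at maximal distance. With probability at least $1/2$, the output $\mathcal M(D)$ is at distance at least $\rho/2$ from a particular one of them, say $x$.

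Add the single loss $\|\theta-x\|$. By privacy, the same event now has probability at least $e^{-1}(1/2-\delta)\ge1/11$. Comparison with $x$ shows that the new excess loss at $\theta$ is at least $\|\theta-x\|/n-t$. Hence
$$\mathcal E+t\ge\frac{\eta^{3/2}w}{88\,n\epsilon}.\tag{7}$$

**Step 3: the datasets for $m\ge1$.** Draw $y_j$ as in (5). Let $x_j$ maximize $\langle y_j,x\rangle$ over $T$; the maximizer is almost surely unique. Add the losses $h(\|\theta-x_j\|)$, where
$$h(u)=\begin{cases}u^2/(6\rho),&u\le3\rho,\\ u-3\rho/2,&u>3\rho.\end{cases}$$
These losses are convex and 1-Lipschitz. Let $g$ be their sum, and let $\bar x\in T$ be the average of the $x_j$.

If $\|\theta-\bar x\|\le\rho$, every added loss is in its quadratic range, so
$$g(\theta)-g(\bar x)=\frac{m\|\theta-\bar x\|^2}{6\rho}.$$
By convexity, $\bar x$ minimizes $g$, and $g(\theta)-g(\bar x)\ge m\rho/24$ whenever $\|\theta-\bar x\|\ge\rho/2$.

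Let $\hat\theta$ be the output on the enlarged dataset, and let $p=\Pr[\|\hat\theta-\bar x\|>\rho/2]$. Since $\bar x\in K$,
$$\mathcal E+t\ge\frac{p\,m\rho}{24n}.\tag{8}$$

**Step 4: bounding $p$.** Let $Y$ be the projection of $\hat\theta$ onto $T$. For $y\in T$ set
$$\psi(\mu,y)=\max\{\langle\mu,x\rangle:x\in T\cap B(y,\rho/2)\}.$$
This function is $\rho$-Lipschitz in $\mu$. Lemma 3 and the choice of $m$ give
$$\mathbb E\psi(\mu,Y)\le W(\rho/2)+\eta w.$$
Each $y_j$ is standard Gaussian, and $\mathbb E[\mu\mid y_j]=\sqrt{1-\eta}\,y_j$. Using (6) and $w(T)\le w$,
$$\mathbb E\langle\mu,\bar x\rangle=\sqrt{1-\eta}\,w(T)\ge W(\rho/2)+3\eta w.$$
Thus $\langle\mu,\bar x\rangle-\psi(\mu,Y)$ has mean at least $2\eta w$.

This difference is nonpositive when $\|\hat\theta-\bar x\|\le\rho/2$, because then $\|Y-\bar x\|\le\rho/2$. It is always at most $\max_{x,x'\in T}\langle\mu,x-x'\rangle$. The last variable has mean at most $2w$ and, by the Gaussian Poincaré inequality, variance at most $4\rho^2$. By (1), its $L^2$ norm is at most $6w$.

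The Cauchy–Schwarz inequality now gives $2\eta w\le6w\sqrt p$, so $p\ge\eta^2/9$. Since $m\ge1$, we also have $m\rho\ge\eta^{3/2}w/(8\epsilon)$. Substituting in (8),
$$\mathcal E+t\ge\frac{\eta^{7/2}w}{1728\,n\epsilon}.\tag{9}$$
For a small enough universal $c$, the right sides of (7) and (9) are at least $2s_0w=2t$. Hence $\mathcal E\ge t$.

**Step 5: the restriction.** In both cases the added losses are nonnegative, and their sum is at most $w/\epsilon$ at some point of $K$. The sublevel sets of the new objective $f'$ therefore satisfy
$$K'_u\subseteq K_{u+t+w/(n\epsilon)}.$$
Let $s\ge1/(n\epsilon)$ and $u=\Delta_f(4s)$. Then $u\ge t$, so $u=4s\,w(K_u)\ge4sw$. It follows that $t+w/(n\epsilon)\le u/2$. By concavity,
$$s\,w(K'_u)\le\tfrac32\,s\,w(K_u)<u.$$
Hence $\Delta_{f'}(s)\le u$. ∎

## Appendix B. Comparison with adaptive clipping and momentum

We prove Theorem 3. The loss joins Nemirovski's chain [25] to a penalty defined by a hidden subspace. Menart and Nikolov [26] use such a combination to bound the number of gradient evaluations of private methods. Here the number of evaluations is unrestricted, and the sublevel sets have small width.

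The proof shows that a successful method must query about $k$ independent directions close to the subspace. This takes of order $kd$ nats of information, while the observations carry at most $n^2$.

**The loss.** Put
$$r=k^9,\qquad m=k-1,\qquad\gamma=\frac1{4k^{3/2}},\qquad\alpha=\frac{\gamma^2}{32},\qquad\nu=\frac{\gamma^2}{20k}.$$
Let $V$ be a uniformly random $r$-dimensional subspace, with orthogonal projection $P_V$. Let $u_1,\dots,u_k$ be a uniformly random orthonormal system in $V$. Define
$$p_0(\theta)=\operatorname{dist}(\theta,V),\qquad p_i(\theta)=\alpha\big(1-\sqrt k\,(\langle u_i,\theta\rangle+i\gamma)\big)\quad(1\le i\le k),$$
$$\ell=\tfrac12\Big(p_0+\max_{0\le i\le k}p_i\Big).$$
The subgradient uses the smallest maximizing index, with $\nabla p_0=0$ on $V$. The loss is convex, nonnegative and 1-Lipschitz. It vanishes at $k^{-1/2}\sum_iu_i$.

**Proof of part 2.** Projection onto $V$ maps $\Theta$ into itself and leaves $p_1,\dots,p_k$ unchanged. So $\ell(\theta)-\ell(P_V\theta)\ge p_0(\theta)/2$. The added losses change the objective by a $1/4$-Lipschitz function. Every point with excess loss at most $t$ therefore has $p_0\le4t$, and the sublevel set has width at most $\sqrt r+4t\sqrt d$. Part 2 follows from (2).

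**Proof of part 1.** The *transcript* consists of the method's randomness and its observations. It determines the measure $\pi=\sum_t\beta_t\delta_{x_t}$, whose total mass is at most 1.

**Step 1: information per step.** On $D$, an observation equals $|S_t|\,\phi_t(\nabla\ell(x_t))+\sigma_tZ_t$. Since $nq_t\ge1$, we have $\mathbb E|S_t|^2\le2n^2q_t^2$. Conditioning on the batch size gives two bounds:

- The KL divergence between the observations for two different subgradients is at most $4n^2\beta_t$.
- The KL divergence from an observation to pure noise is at most $n^2\beta_t$.

Compare the real run with a run in which every observation is pure noise. The second bound and the chain rule give
$$I(V;\text{transcript})\le n^2.\tag{10}$$

**Step 2: every link must be visited.** For $1\le i\le k$, let $A_i$ be the set of points whose smallest maximizing index is at least $i$. Let
$$N_i=\{x:|\langle u_j,x\rangle|>\nu\text{ for some }j\ge i\}.$$
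Put $\zeta=1/(800n^2k^2)$. Let $\tau_i$ be the first step at which the total cost of queries in $A_i$, including the current query, exceeds $\zeta$. If there is no such step, set $\tau_i=\infty$.

Let $\mathcal B_i$ be the event that at least one of the following holds:

- the queries in $N_i$ up to and including step $\tau_i$ have total cost greater than $\zeta/2$;
- $\tau_i=\infty$ and the output lies in $N_i$.

For a fixed loss, $\mathcal B_i$ is determined by the transcript stopped just before observation $\tau_i$.

Let $\ell^{(i)}$ be the loss with $p_i,\dots,p_k$ omitted. Its subgradient agrees with that of $\ell$ outside $A_i$. Run the method on each of the two losses, with the same stopping rule. By Step 1 and the chain rule, the stopped transcripts have KL divergence at most $4n^2\zeta$. By Pinsker's inequality, their total variation distance is at most $1/(20k)$.

Given $V,u_1,\dots,u_{i-1}$, the full run on $\ell^{(i)}$ is independent of $u_i,\dots,u_k$. Each of these vectors is uniform on the unit sphere of a subspace of dimension at least $r-k$. By concentration on the sphere, any query or output of that run lies in $N_i$ with probability at most $2ke^{-(r-k)\nu^2/2}$. Markov's inequality now gives, for the real run,
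$$\Pr[\mathcal B_i]\le\frac1{20k}+\Big(\frac2\zeta+1\Big)2k\,e^{-(r-k)\nu^2/2}\le\frac1{10k}.$$
The last inequality holds for large $C$, because $(r-k)\nu^2=\Omega(k)$ and $\log(1/\zeta)=O(\log d)$.

Call the run *successful* if its output satisfies $\ell(\hat\theta)<\alpha/4$. Then $p_k(\hat\theta)<\alpha/2$, so $\langle u_k,\hat\theta\rangle>1/(4\sqrt k)>\nu$. Thus $\hat\theta$ lies in every $N_i$. If the run is successful and no $\mathcal B_i$ occurs, every $\tau_i$ is finite, and
$$\pi(A_i\setminus N_i)\ge\zeta/2\qquad\text{for all }i.\tag{11}$$

**Step 3: the visits reveal many directions.** Let $X$ be a $d\times m$ matrix with columns in $\Theta$. Say that $X$ *reveals* $V$ if its $(m/2)$th largest singular value is at least $\gamma^2/8$ and every column is within $\alpha$ of $V$.

We claim that any columns $z_i\in A_{i+1}\setminus N_{i+1}$, for $i=1,\dots,m$, form such a matrix. Let $j>i$ be the smallest maximizing index at $z_i$. Since $|\langle u_j,z_i\rangle|\le\nu$, we have
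$$p_0(z_i)\le p_j(z_i)\le\alpha.$$
The inequality $p_i(z_i)\le p_j(z_i)$ gives $\langle u_i,z_i\rangle\ge\gamma-\nu\ge\gamma/2$.

Consider the $m\times m$ matrix $M_{ij}=\langle z_i,u_j\rangle$. Its diagonal entries are at least $\gamma/2$, and its entries above the diagonal are at most $\nu$ in absolute value. Its lower triangular part $M_0$ satisfies
$$\det M_0\ge(\gamma/2)^m,\qquad \|M_0\|_F^2\le m.$$
By the AM–GM inequality, the product of the largest $m/2$ singular values of $M_0$ is at most $2^{m/4}$. Its $(m/2)$th singular value is therefore at least $\gamma^2/(4\sqrt2)$.

The operator norm of $M-M_0$ is at most $m\nu\le\gamma^2/20$. So the $(m/2)$th singular value of $M$, and hence of $X$, is at least $\gamma^2/8$. This proves the claim.

Consequently, (11) implies the event
$$\mathcal R=\big\{\pi^{\otimes m}\{X:X\text{ reveals }V\}\ge(\zeta/2)^m\big\},$$
which depends only on $V$ and the transcript.

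**Step 4: revealing $V$ is unlikely.** Fix a matrix $X$ that satisfies the singular value condition. Let the columns of $E$ be its top $m/2$ left singular vectors. If $X$ reveals $V$, then
$$\|P_{V^\perp}E\|_F^2\le\frac{m\alpha^2}{(\gamma^2/8)^2}=\frac m{16},$$
and so $\|P_VE\|_F\ge\sqrt m/2$.

Write $V=OV_0$, with $V_0$ fixed and $O$ uniform on $SO(d)$. The function $O\mapsto\|P_VE\|_F$ is 1-Lipschitz in the Frobenius norm. Its mean is at most $\sqrt{mr/(2d)}\le\sqrt m/4$. A 1-Lipschitz function on $SO(d)$ exceeds its mean by $u$ with probability at most $e^{-(d-2)u^2/24}$ [27, Chapter 5]. Thus a fixed $X$ reveals $V$ with probability at most $e^{-c_1md}$, for a universal $c_1>0$.

If $V$ were independent of the transcript, Markov's inequality would bound the probability of $\mathcal R$ by
$$(2/\zeta)^me^{-c_1md}\le e^{-c_1md/2}.$$
Here $d$ is large, because $C\log(2d)\le d^{1/9}$. Apply the data processing inequality to the indicator of $\mathcal R$, and use (10). For the true joint law this gives
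$$\Pr[\mathcal R]\le\frac{n^2+\log2}{c_1md/2}\le\frac14,$$
provided that $c$ is small enough.

The run is therefore successful with probability at most $1/4+1/10$. Its expected excess loss is at least $\alpha/8=k^{-3}/4096$. ∎
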